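\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\pr}{\mathsf{P}}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ce}{\check{\epsilon}}

\title{Outlier-Fraction Agnostic Robust Mean Estimation:\\ A Short and Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimation of a high-dimensional mean from adversarially corrupted data is considered under a bounded covariance assumption. Deshmukh, Liu and Veeravalli showed that iterative $\ell_p$ minimization with thresholding attains order-optimal error without being told the fraction of outliers. A short, self-contained proof of their theorem is given, with the same constants, confidence level and breakdown point. The inliers are chosen in one pass by a rule that enforces the second moment constraint, and the rejected points are counted by a telescoping log-determinant. No matrix concentration inequality is needed, and all weighted means are compared through one Cauchy--Schwarz estimate. The argument also proves their two theorems on the $\ell_0$ and $\ell_p$ objectives, and removes a factor $\log(d/\delta)$ from the sampling parameter in all three results.
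\end{abstract}

\section{Introduction}

In robust mean estimation, one observes $n$ points in $\mathbb{R}^d$, a fraction $\epsilon$ of which have been replaced by an adversary, and seeks the mean of the distribution that generated the rest. If the covariance is at most $\sigma^2I$ and $n$ is large, error $O(\sigma\sqrt\epsilon)$ is attainable in polynomial time~\cite{practical,resilience,zjs}. Deshmukh, Liu and Veeravalli~\cite{dlv} attain it by repeatedly minimizing the $\ell_p$-norm of an outlier indicator vector. Their main theorem~\cite[Theorem~3]{dlv} bounds the error of every iterate in terms of the true $\epsilon$, although the algorithm receives only an upper bound on it. This paper gives a simpler proof of that theorem.

The main difficulty is probabilistic. One must exhibit a subset of the clean sample that omits few points, has an accurate mean, and has second moment at most $c_1^2\sigma^2$ in every direction, where $c_1>1$ may be arbitrarily close to $1$. In~\cite{dlv}, following~\cite{practical}, this subset consists of the points in a ball. Its second moment is bounded by a case distinction between two forms of the matrix Chernoff inequality, whose standard proof rests on Lieb's concavity theorem~\cite{tropp}. Related statements with much better dependence on the confidence level are proved by Diakonikolas, Kane and Pensia~\cite{dkp}, using minimax duality, Talagrand's inequality and the matrix Bernstein inequality. Oliveira, Rico and Thompson~\cite{ort} reach the optimal rate, with no logarithmic loss, through concentration of counting and truncation processes.

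Our route comes from spectral sparsification. The barrier method of Batson, Spielman and Srivastava~\cite{bss} was applied to random samples by Srivastava and Vershynin~\cite{sv}. The work closest to ours is that of Charikar, Steinhardt and Valiant~\cite[Proposition~1.1]{csv}, who use this method to find, for $n\ge d$, half of a sample with second moment at most $24\sigma^2$. We take from them the idea of selecting points against a moving barrier. In place of the usual potential, the trace of an inverse, we use a log-determinant. Counting significant rows by the growth of a determinant is a known device in online algorithms; see Cohen, Musco and Pachocki~\cite[Theorem~2.2]{cmp}. With this potential the barrier can move at constant speed, and its analysis reduces to two scalar bounds on the logarithm.

\noindent\emph{Contributions:}
\begin{itemize}
\item We prove a selection lemma (Lemma~\ref{lem:select}) that controls the size, the second moment and the mean of the subset together, for every $c_1>1$. We have not seen this argument elsewhere.
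\item We deduce Theorems 1--3 of~\cite{dlv} with their stated constants. The only result quoted, beyond elementary linear algebra and probability, is Hoeffding's inequality for coin tosses. The median estimate and the induction over the iterates follow~\cite{dlv}. Lemma~\ref{lem:delete} is a form of the resilience bound of~\cite{resilience,zjs}, proved here in a few lines.
\item The same proof shows that the algorithm has error $O(\sigma\sqrt{\epsilon+d/n})$ at fixed confidence, where~\cite{dlv} has $d\log d$ in place of $d$. For other estimators this rate is known~\cite{dkp,ort}.
\end{itemize}

\section{The optimization problems}\label{sec:problems}

\begin{definition}
Let $\tilde{\bm y}_1,\dots,\tilde{\bm y}_n$ be i.i.d.\ with law $P$. Points $\bm y_1,\dots,\bm y_n$, which may depend arbitrarily on this clean sample, form an \emph{$\epsilon$-corrupted sample} if $\bm y_i\ne\tilde{\bm y}_i$ for at most $\epsilon n$ indices $i$.
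\end{definition}

Throughout, $\bm y_1,\dots,\bm y_n$ is such a sample, $\epsilon\ge0$, and $P$ is a distribution on $\mathbb{R}^d$ with mean $\bm\mu$ and covariance $\Sigma\preceq\sigma^2I$, where $\sigma>0$. Fix $c_1>1$ and $\delta\in(0,1/4)$. Put $c_1'=c_1^2\min\{c_1^2\log c_1^2+1-c_1^2,\,1\}$, and let $\alpha$ be any number with
\begin{equation}\label{eq:alpha}
\alpha\ge\frac{10\,d}{e\,n\delta^2c_1'}.
\end{equation}
Define
\begin{equation}\label{eq:D}
\epsilon'=\epsilon+\alpha,\qquad
\eta=\sqrt{\alpha\delta}+2\sqrt{\frac{d}{n\delta}},\qquad
D=c_1\sqrt{\frac{\epsilon}{(1-\alpha)(1-\epsilon)}}+\eta .
\end{equation}

\begin{remark}\label{rem:alpha}
The theorems of~\cite{dlv} are the case $\alpha=ed\log(d/\delta)/(n\delta^2c_1')$ of the equally numbered theorems below. This value satisfies~\eqref{eq:alpha} because $e^2\log4>10$. It gives
\[
\sigma\eta=\sigma\sqrt{\alpha\delta}\left(1+2\sqrt{\frac{c_1'}{e\log(d/\delta)}}\right),
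\]
which is the last term of each error bound in~\cite{dlv}.
\end{remark}

For $p\in[0,1]$, the problem introduced in~\cite{dlv} is
\begin{equation}\label{eq:obj}
\min_{\bm h\in[0,1]^n,\ \bm x\in\mathbb{R}^d}\|\bm h\|_p
\quad\text{s.t.}\quad
\sum_{i=1}^n(1-h_i)(\bm y_i-\bm x)(\bm y_i-\bm x)^\top\preceq c_1^2\sigma^2nI .
\end{equation}

\begin{theorem}\label{thm:l0}
Let $p=0$ and $\epsilon'<1/2$. With probability at least $1-4\delta$, both of the following hold.
\begin{enumerate}
\item Suppose $(\hat{\bm h},\hat{\bm x})$ is feasible for~\eqref{eq:obj}, $a:=\|\hat{\bm h}\|_0/n<1-\epsilon'$, and $\hat{\bm x}$ is the average of the $\bm y_i$ with $\hat h_i=0$. Then
\begin{equation}\label{eq:static}
\|\hat{\bm x}-\bm\mu\|_2\le
\left(\frac{c_1\sigma}{\sqrt{1-a}}+\frac{c_1\sigma}{\sqrt{1-\epsilon'}}\right)
\sqrt{\frac{\max\{a,\epsilon'\}}{1-a-\epsilon'}}+\sigma D .
\end{equation}
\item Some global optimum of~\eqref{eq:obj} has this form, with $a\le\epsilon'$.
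\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lp}
Let $0<p\le1$ and $\epsilon'<1/2$. With probability at least $1-4\delta$, both conclusions of Theorem~\ref{thm:l0} hold with $a:=\|\hat{\bm h}\|_p^p/n$ and $\hat{\bm x}=\sum_i(1-\hat h_i)\bm y_i/\sum_i(1-\hat h_i)$.
\end{theorem}

Both theorems are proved in the Appendix. In outline, let $\bm u$ be the weights that define $\hat{\bm x}$, and let $\bm v$ be the indicator of the inliers. The entrywise product $\bm u\bm v$ arises from either vector by deleting a little mass. Under a second moment bound, such a deletion moves the mean only a little. Hence the means under $\bm u$ and $\bm v$ are both close to the mean under $\bm u\bm v$.

\section{Algorithm}

\subsection{$\ell_p$ minimization and thresholding}

For a threshold $\tau\in(0,1]$ and $0\le x<\tau/(1+\tau)$, let
\begin{align*}
f(\tau)&=\frac{3\tau+\tau^2-\sqrt{\tau^4+2\tau^3+5\tau^2}}{2(1+\tau)},\\
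\gamma(x)&=\sqrt{\frac{x/\tau}{(1-x/\tau)(1-x-x/\tau)}},\\
\beta(x)&=c_1\left(\frac1{\sqrt{1-x/\tau}}+\frac1{\sqrt{1-x}}\right)\sqrt{\frac{x/\tau}{1-x-x/\tau}} .
\end{align*}
Algorithm~\ref{alg} is the procedure of~\cite{dlv}, and Theorem~\ref{thm:algo} is the main theorem.

\begin{algorithm}[ht]
\caption{$\ell_p$ minimization and thresholding~\cite{dlv}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} $\bm y_1,\dots,\bm y_n$; $\sigma$; $c_1>1$; $p,\tau\in(0,1]$; $\ce\in(0,f(\tau))$.
\STATE \textbf{Initialize:} $t=0$; $\bm x^{(0)}=$ coordinate-wise median; $c_2^{(0)}=3\sqrt d+2c_1$; $T=1+\log c_2^{(0)}/|\log\gamma(\ce)|$.
\REPEAT
\STATE \emph{Step 1:} Let $\bm h^{(t)}$ minimize $\|\bm h\|_p$ over $\bm h\in[0,1]^n$ subject to
\STATE \qquad $\sum_i(1-h_i)(\bm y_i-\bm x^{(t)})(\bm y_i-\bm x^{(t)})^\top\preceq\big(c_1^2+(c_2^{(t)})^2\big)\sigma^2nI$.
\STATE \emph{Step 2:} With $u_i=(1-h_i^{(t)})1\{h_i^{(t)}\le\tau\}$, set $\bm x^{(t+1)}=\sum_iu_i\bm y_i/\sum_iu_i$.
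\STATE Set $c_2^{(t+1)}=\gamma(\ce)c_2^{(t)}+\beta(\ce)$, and increase $t$ by one.
\UNTIL{$t\ge T$ or $c_2^{(t)}\ge c_2^{(t-1)}$}
\STATE \textbf{Output:} $\bm x^{\mathrm{out}}=\bm x^{(t)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algo}
Let $\delta<1/5$, $p,\tau\in(0,1]$, $n>90\log(d/\delta)$ and $\epsilon'\le\ce<f(\tau)$. With probability at least $1-5\delta$, every iterate of Algorithm~\ref{alg} with $t\ge1$ obeys
\begin{equation}\label{eq:iterates}
\|\bm x^{(t)}-\bm\mu\|_2\le\sigma\left[\gamma(\epsilon')\left(c_2^{(0)}\gamma(\ce)^{t-1}+\frac{1-\gamma(\ce)^{t-1}}{1-\gamma(\ce)}\beta(\ce)\right)+\beta(\epsilon')\right]+\sigma D .
\end{equation}
The algorithm stops after one iteration if $c_2^{(0)}\le\beta(\ce)/(1-\gamma(\ce))$, and after $\lceil T\rceil$ iterations otherwise. On the same event,
\begin{equation}\label{eq:output}
\|\bm x^{\mathrm{out}}-\bm\mu\|_2\le\sigma\left[\gamma(\epsilon')\left(1+\frac{\beta(\ce)}{1-\gamma(\ce)}\right)+\beta(\epsilon')\right]+\sigma D=O(\sigma\sqrt{\epsilon'}),
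\end{equation}
where the implied constant depends only on $c_1$, $\tau$ and $\ce$.
\end{theorem}

The proof is in the Appendix. If $\bm x^{(t)}$ lies within $c_2^{(t)}\sigma$ of the inlier mean, then discarding exactly the other points is feasible in Step~1. The minimizer therefore discards little mass. The comparison behind Theorems~\ref{thm:l0} and~\ref{thm:lp} then places $\bm x^{(t+1)}$ within $c_2^{(t+1)}\sigma$ of the inlier mean.

\begin{remark}
As in~\cite{dlv}, Step~1 need not be solved exactly. Any feasible $\bm h^{(t)}$ with $\|\bm h^{(t)}\|_1\le\epsilon'n$ will do. Also, $\gamma(x)\sim\sqrt{x/\tau}$ as $x\to0$. Thus $T-1=O(\log(2d)/|\log\ce|)$ when $c_1,\tau$ are fixed and $\ce$ is bounded away from $f(\tau)$.
\end{remark}

\subsection{Comparison of the analyses}

Table~\ref{tab} lists what each proof uses. Our selection rule appears only in the analysis, so the algorithm and its running time are unchanged.

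\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Task & Proof in~\cite{dlv} & This paper\\
\hline\hline
Second moment of the inliers & Matrix Chernoff (quoted), two cases & Holds by construction\\
\hline
Expected number of discarded points & Tail bound on the norm & Telescoping log-determinant\\
\hline
Mean of the selected points & Two deviation events and a bias bound & One $L^2$ bound\\
\hline
Comparison of weighted means & Three quoted lemmas & One Cauchy--Schwarz estimate\\
\hline
Thresholding & Counting lemma & Pointwise bound $u_i\ge1-h_i/\tau$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The guarantees of~\cite{dlv} follow from two elementary facts. First, a sample with bounded covariance can be made to satisfy the second moment constraint by rejecting $O(d)$ points in expectation, for any fixed $c_1>1$. Second, under that constraint, deleting a little mass moves the mean only a little. Choosing the inliers by the constraint itself avoids matrix concentration, and with it the logarithmic factor in $\alpha$. We have made no attempt to improve the polynomial dependence on $1/\delta$.

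\section{Appendix}

\subsection{Technical preliminaries}

After translating and scaling, we may assume $\bm\mu=\bm0$ and $\sigma=1$. For a nonzero weight vector $\bm u\in[0,1]^n$, define its mass, its mean, and its second moment around $\bm x$ by
\[
m(\bm u)=\frac1n\sum_iu_i,\qquad
\bm x_{\bm u}=\frac{\sum_iu_i\bm y_i}{\sum_iu_i},\qquad
S_{\bm u}(\bm x)=\frac1n\sum_iu_i(\bm y_i-\bm x)(\bm y_i-\bm x)^\top .
\]
Products of weight vectors are entrywise. Lowering weights lowers $S_{\bm u}(\bm x)$ in the semidefinite order. Expanding the square gives
\begin{equation}\label{eq:shift}
S_{\bm u}(\bm x)=S_{\bm u}(\bm x_{\bm u})+m(\bm u)(\bm x-\bm x_{\bm u})(\bm x-\bm x_{\bm u})^\top .
\end{equation}

\subsection{Technical lemmas}

\begin{lemma}[Selection]\label{lem:select}
Let $\bm z_1,\dots,\bm z_n\in\mathbb{R}^d$ be independent, with $\E\bm z_i=\bm0$ and $\E\bm z_i\bm z_i^\top\preceq I$. Let $s>0$, $\kappa=1+2s$ and $r=\kappa d/(es^2)$. There are functions $g_1,\dots,g_n\in\{0,1\}$ of the sample such that
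\[
\sum_ig_i\bm z_i\bm z_i^\top\preceq\kappa nI\ \text{ always},\qquad
\E\sum_i(1-g_i)\le r,\qquad
\E\Big\|\sum_ig_i\bm z_i\Big\|_2^2\le n\big(\sqrt d+\sqrt r\big)^2 .
\]
\end{lemma}

\begin{proof}
Start with the budget $A_0=snI$. At each step, add $(1+s)I$ to it, and pay for the next point if that point is cheap:
\[
B_i=A_{i-1}+(1+s)I,\qquad
q_i=\bm z_i^\top B_i^{-1}\bm z_i,\qquad
g_i=1\Big\{q_i\le\frac{s}{1+s}\Big\},\qquad
A_i=B_i-g_i\bm z_i\bm z_i^\top .
\]
The matrix $B_i^{-1/2}A_iB_i^{-1/2}$ has one eigenvalue $1-g_iq_i>0$, and its other eigenvalues equal $1$. By induction, all $A_i$ and $B_i$ are positive definite. Since $A_n=\kappa nI-\sum_ig_i\bm z_i\bm z_i^\top$, the first claim follows.

The two halves of step $i$ change the log-determinant by
\begin{align*}
\log\det B_i-\log\det A_{i-1}&=-\log\det\big(I-(1+s)B_i^{-1}\big)\ \ge\ (1+s)\tr B_i^{-1},\\
\log\det A_i-\log\det B_i&=\log(1-g_iq_i)\ \ge\ s(1-g_i)-(1+s)q_i .
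\end{align*}
The first inequality is $-\log(1-x)\ge x$, applied to each eigenvalue. In the second, if $g_i=0$ then the right side is negative, and if $g_i=1$ then $\log(1-q_i)\ge-q_i/(1-q_i)\ge-(1+s)q_i$. Sum over $i$, and use $A_n\preceq\kappa nI$ and $\log x\le x/e$:
\[
s\sum_i(1-g_i)+(1+s)\sum_i\big(\tr B_i^{-1}-q_i\big)\le\log\frac{\det A_n}{\det A_0}\le d\log\frac\kappa s\le sr .
\]
Write $\E_i$ for expectation given $\bm z_1,\dots,\bm z_{i-1}$. These points determine $B_i$, so $\E_iq_i\le\tr B_i^{-1}\le d$. Taking expectations proves the second claim.

Finally, let $\bm\xi_i=\E_i[g_i\bm z_i]=-\E_i[(1-g_i)\bm z_i]$. Cauchy--Schwarz in each unit direction gives $\|\bm\xi_i\|_2^2\le\E_i[1-g_i]$, so
\[
\E\Big\|\sum_i\bm\xi_i\Big\|_2^2\le n\sum_i\E\|\bm\xi_i\|_2^2\le nr .
\]
The martingale differences $g_i\bm z_i-\bm\xi_i$ are orthogonal in $L^2$, and each has mean square at most $\E\|\bm z_i\|_2^2\le d$. Their sum thus has mean square at most $nd$. The triangle inequality in $L^2$ gives the third claim.
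\end{proof}

\begin{lemma}[Deletion]\label{lem:delete}
For arbitrary datapoints, let $\bm u,\bm w\in[0,1]^n$ satisfy $m(\bm u)\ge1-a$ and $m(\bm w)\ge1-b$, where $a+b<1$. If $S_{\bm u}(\bm x)\preceq L^2I$ for some $\bm x$ and some $L\ge0$, then
\[
\|\bm x_{\bm u\bm w}-\bm x_{\bm u}\|_2\le L\sqrt{\frac{b}{(1-a)(1-a-b)}} .
\]
\end{lemma}

\begin{proof}
Let $U=m(\bm u)$ and $M=m(\bm u\bm w)$. Then $U-M\le b$, so $M\ge1-a-b$. Put $\theta_i=w_i/M-1/U$. Since $\sum_iu_i\theta_i=0$ and $w_i^2\le w_i$,
\[
\bm x_{\bm u\bm w}-\bm x_{\bm u}=\frac1n\sum_iu_i\theta_i(\bm y_i-\bm x),\qquad
\frac1n\sum_iu_i\theta_i^2\le\frac1M-\frac2U+\frac1U=\frac{U-M}{UM}.
\]
By Cauchy--Schwarz with weights $u_i/n$, the inner product of $\bm x_{\bm u\bm w}-\bm x_{\bm u}$ with any unit vector is at most $L\sqrt{(U-M)/(UM)}$.
\end{proof}

The last lemma combines the first two and inserts the constants.

\begin{lemma}[Inliers]\label{lem:inliers}
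Let $\epsilon'<1/2$. With probability at least $1-4\delta$ over the clean sample, every $\epsilon$-corruption of it admits $\bm v\in\{0,1\}^n$ with
\begin{equation}\label{eq:v}
m(\bm v)\ge1-\epsilon',\qquad S_{\bm v}(\bm0)\preceq c_1^2I,\qquad\|\bm x_{\bm v}\|_2\le D .
\end{equation}
Moreover, if $\bm u\in[0,1]^n$ has $m(\bm u)\ge1-a>\epsilon'$, and $S_{\bm u}(\bm x)\preceq L^2I$ for some $\bm x$ and some $L\ge0$, then
\begin{equation}\label{eq:compare}
\|\bm x_{\bm u}-\bm x_{\bm v}\|_2\le\left(\frac{L}{\sqrt{1-a}}+\frac{c_1}{\sqrt{1-\epsilon'}}\right)\sqrt{\frac{\max\{a,\epsilon'\}}{1-a-\epsilon'}} .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:select} to the clean sample with $\kappa=c_1^2$. From $\log\kappa\le\kappa-1$ and $\min\{\kappa-1,1\}\le2(\kappa-1)/\kappa$ we get $c_1'\le\kappa\min\{\kappa-1,1\}^2\le16s^2/\kappa$. Hence, by~\eqref{eq:alpha} and~\eqref{eq:D},
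\[
r\le\frac{16d}{ec_1'}\le1.6\,\alpha n\delta^2,\qquad
\E\Big\|\frac1n\sum_ig_i\tilde{\bm y}_i\Big\|_2^2\le\Big(\sqrt{d/n}+\delta\sqrt{1.6\,\alpha}\Big)^2\le1.6\,\delta\eta^2 .
\]
By Markov's inequality, the bounds
\[
m(\bm g)\ge1-\frac\alpha4,\qquad\Big\|\frac1n\sum_ig_i\tilde{\bm y}_i\Big\|_2\le\frac78\,\eta
\]
both hold, except with probability at most $6.4\,\delta^2+1.6\,(8/7)^2\delta<4\delta$. Assume they hold. As $m(\bm g)\ge7/8$, the average $\bar{\bm x}$ of the selected clean points has $\|\bar{\bm x}\|_2\le\eta$.

Let $w_i=1\{\bm y_i=\tilde{\bm y}_i\}$ and $\bm v=\bm g\bm w$. The clean and corrupted samples agree on the support of $\bm v$, and the first two parts of~\eqref{eq:v} follow. Lemma~\ref{lem:delete}, applied to $\bm g$ and $\bm w$ on the clean sample, gives
\[
\|\bm x_{\bm v}-\bar{\bm x}\|_2\le c_1\sqrt{\frac{\epsilon}{(1-\alpha/4)(1-\alpha/4-\epsilon)}} .
\]
The denominator is at least $1-\epsilon-\alpha/2\ge(1-\alpha)(1-\epsilon)$, because $\epsilon<1/2$. This proves the third part.

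For~\eqref{eq:compare}, bound both $\|\bm x_{\bm u\bm v}-\bm x_{\bm u}\|_2$ and $\|\bm x_{\bm u\bm v}-\bm x_{\bm v}\|_2$ by Lemma~\ref{lem:delete}, and add.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:l0} and~\ref{thm:lp}}

\begin{proof}
Work on the event of Lemma~\ref{lem:inliers}. Put $u_i=1\{\hat h_i=0\}$ if $p=0$, and $u_i=1-\hat h_i\ge1-\hat h_i^p$ if $p>0$. In both cases $\hat{\bm x}=\bm x_{\bm u}$, $m(\bm u)\ge1-a$ and $S_{\bm u}(\hat{\bm x})\preceq c_1^2I$. So~\eqref{eq:static} follows from~\eqref{eq:compare} with $L=c_1$, together with $\|\bm x_{\bm v}\|_2\le D$.

The pair $(\bm1-\bm v,\bm0)$ is feasible, so we may restrict~\eqref{eq:obj} to pairs with $a\le\epsilon'$. If $p=0$, we may also raise each nonzero $h_i$ to $1$. By~\eqref{eq:shift}, we may then replace $\bm x$ by $\bm x_{\bm1-\bm h}$. Neither change affects feasibility or the objective. The feasible pairs of the resulting form make up a finite set if $p=0$ and a compact set if $p>0$, so one of them is a global optimum.
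\end{proof}

\subsection{Proof of Theorem~\ref{thm:algo}}

\begin{proof}
On $[0,\tau/(1+\tau))$, both $\gamma$ and $\beta$ increase from $0$ to $\infty$. There the equation $\gamma(x)=1$ reads $(1+\tau)x^2-(3\tau+\tau^2)x+\tau^2=0$, and its solution is the smaller root $f(\tau)$. Hence $\gamma(\ce)<1$ and $\epsilon'+\epsilon'/\tau<1$. Lowering $\tau$ raises $\gamma$, so also $\epsilon'<f(\tau)\le f(1)=1-1/\sqrt2<0.3$. Work on the event of Lemma~\ref{lem:inliers}. We show by induction that, outside a further event of probability at most $\delta$,
\begin{equation}\label{eq:inv}
\|\bm x^{(t)}-\bm x_{\bm v}\|_2\le c_2^{(t)}\quad\text{for all }t .
\end{equation}

\emph{Initialization.} Hoeffding's inequality~\cite{hoeffding} states that a sum of $n$ independent $\{0,1\}$-valued variables exceeds its mean by $\lambda n$ or more, where $\lambda>0$, with probability at most $e^{-2\lambda^2n}$. A given coordinate of a clean point lies outside $[-3,3]$ with probability at most $1/9$. So, except with probability
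\[
d\,e^{-2n(1/5-1/9)^2}\le d\,e^{-n/90}<\delta,
\]
every coordinate has at most $n/5$ clean values outside $[-3,3]$. After corruption it has at most $(1/5+\epsilon)n<n/2$ such values, and therefore $\|\bm x^{(0)}\|_2\le3\sqrt d$. By~\eqref{eq:shift} at $\bm x=\bm0$, we have $m(\bm v)\|\bm x_{\bm v}\|_2^2\le c_1^2$, so $\|\bm x_{\bm v}\|_2\le2c_1$. This proves~\eqref{eq:inv} for $t=0$.

\emph{Induction step.} Assume~\eqref{eq:inv} at time $t$, and write $c=c_2^{(t)}$ and $\bm h=\bm h^{(t)}$. By~\eqref{eq:shift},
\[
S_{\bm v}(\bm x^{(t)})\preceq S_{\bm v}(\bm x_{\bm v})+c^2I\preceq S_{\bm v}(\bm0)+c^2I\preceq(c_1^2+c^2)I .
\]
Thus $\bm1-\bm v$ is feasible in Step~1, and $\sum_ih_i\le\sum_ih_i^p\le\epsilon'n$. The weights of Step~2 satisfy $1-h_i/\tau\le u_i\le1-h_i$. The lower bound gives $m(\bm u)\ge1-\epsilon'/\tau$, and the upper bound gives $S_{\bm u}(\bm x^{(t)})\preceq(c_1+c)^2I$. Now~\eqref{eq:compare}, with $a=\epsilon'/\tau$ and $L=c_1+c$, reads
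\begin{equation}\label{eq:step}
\|\bm x^{(t+1)}-\bm x_{\bm v}\|_2\le\gamma(\epsilon')c_2^{(t)}+\beta(\epsilon') .
\end{equation}
Since $\epsilon'\le\ce$, the right side is at most $c_2^{(t+1)}$. This completes the induction.

\emph{Error bounds.} With $c_\infty=\beta(\ce)/(1-\gamma(\ce))$, the recursion for the radii has the solution
\[
c_2^{(t)}=\gamma(\ce)^tc_2^{(0)}+\big(1-\gamma(\ce)^t\big)c_\infty .
\]
Substituting this in~\eqref{eq:step} and using $\|\bm x_{\bm v}\|_2\le D$ gives~\eqref{eq:iterates}. If $c_2^{(0)}\le c_\infty$, the radii are nondecreasing and at most $c_\infty$, and the loop ends at $t=1$. Otherwise they decrease strictly, and the loop ends at $t=\lceil T\rceil$, where $\gamma(\ce)^{t-1}c_2^{(0)}\le1$. In both cases $c_2^{(t-1)}\le1+c_\infty$ at termination, which gives the inequality in~\eqref{eq:output}.

Finally, $\gamma(x)/\sqrt x$ and $\beta(x)/\sqrt x$ are increasing, so their values at $\epsilon'$ are at most their values at $\ce$. Also,~\eqref{eq:alpha} and $c_1'\le c_1^2$ give $d/(n\delta)\le c_1^2\alpha/4$, whence $D\le(1+3c_1)\sqrt{\epsilon'}$. The bound in~\eqref{eq:output} is therefore $O(\sigma\sqrt{\epsilon'})$.
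\end{proof}

\end{document}
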